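\documentclass[12pt]{article}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{;}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cum}{cum}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\one}{\mathbf{1}}

\title{The Sharp Threshold for Recovering\\ Unknown Clusters in Panel Data}
\author{Claude}
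\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
\cite{cai2021} showed that unknown clusters can be recovered from a long panel when every nonzero long-run correlation is bounded away from zero. We determine how small these correlations can be. With $N$ units, $T$ periods and mixing coefficients at most $\exp(-C_1h^\kappa)$, the threshold for exact recovery is $(2+\sqrt2)\sqrt{2L^*\log N/T}$, where $L^*=(\log T/(2C_1))^{1/\kappa}$. Above it, an explicit procedure recovers the clusters with probability tending to one, uniformly over cluster structures. Below it, the worst-case success probability of every procedure tends to zero. The procedure needs slightly more than four moments in place of a Bernstein condition, and $N$ may be any power of $T$. When the clusters are independent, it needs no knowledge of the mixing rate. We also find the exact threshold for recovering the cluster of a given unit.
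\end{abstract}

\section{Introduction}

A researcher follows $N$ units for $T$ periods and estimates
\begin{equation*}
Y_{it}=X_{it}'\beta+U_{it}\quad,\quad E[X_{it}U_{it}]=0~.
\end{equation*}
Clustered standard errors \citep{lz1986} and approximate randomization tests \citep{crs2017} both take as input a partition of the units into groups with unrelated scores $X_{it}U_{it}$. Often the researcher does not know this partition.

\cite{cai2021} showed that a long panel can supply it. His procedure links two units when a Bartlett estimate of their long-run correlation is large, and reports the connected components. His main theorem states that these are the true clusters with probability tending to one. It assumes mixing coefficients at most $\exp(-C_1h^\kappa)$, a Bernstein condition on products of scores, polynomial growth of $N$, and a fixed positive lower bound on all nonzero long-run covariances. Because that bound is fixed, the theorem does not say how much dependence is needed in a panel of given dimensions, or whether another procedure would need less.

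We answer both questions, including the constant. Suppose that each cluster is held together by links with long-run correlation at least $\rho$. We show that the threshold for exact recovery is
\begin{equation}\label{eq:headline}
\rho^*=(2+\sqrt2)\sqrt{\frac{2L^*\log N}{T}}\quad,\quad L^*=\left(\frac{\log T}{2C_1}\right)^{1/\kappa}.
\end{equation}
If $\rho$ exceeds $\rho^*$ by any fixed factor, our procedure recovers every cluster with probability tending to one. If $\rho$ falls short by any fixed factor, every procedure fails with probability tending to one under some law in the model. The Bartlett procedure is far from this bound: whatever its bandwidth and threshold, it cannot handle $\rho=o(T^{-1/3})$.

We extend the theorem in three further ways. First, the scores need only $r>4$ moments, however large a power of $T$ the number of units is, and the threshold does not depend on $r$. Second, if the clusters are independent, the data can choose the bandwidth, and (\ref{eq:headline}) is attained without knowing $C_1$, $\kappa$ or $r$. Third, if clusters have at most $N^\vartheta$ units, the sharp constant for recovering the cluster of a given unit is $\sqrt{2+2\vartheta}+\sqrt{2\vartheta}$ in place of $2+\sqrt2$.

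The form of these constants comes from variable selection in the Gaussian sequence model \citep{bnst2018}. That a flat kernel with a logarithmic bandwidth gives a nearly parametric rate is also known \citep{pr1995,politis2011}. Our contribution is to show that the mixing condition alone fixes the noise level of the clustering problem exactly, and that no procedure, pairwise or otherwise, can do better in the worst case.

Section \ref{sec:model} sets out the assumptions. Section \ref{sec:method} gives the procedure and the main results, section \ref{sec:lit} compares them with earlier work, and section \ref{sec:conclusion} concludes. The appendix contains the proofs.

\section{Model and Assumptions}\label{sec:model}

Write $W_{it}=X_{it}U_{it}\in\mathbb{R}^p$ for the score, and $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix. The first two assumptions are those of \cite{cai2021}.

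\begin{assumption}[Model]\label{as:model}
$Y_{it}=X_{it}'\beta+U_{it}$ with $E[W_{it}]=0$. The smallest eigenvalue of $N^{-1}\sum_iE[X_{it}X_{it}']$ is at least $\underline\lambda>0$.
\end{assumption}

\begin{definition}
The data at date $t$ are $(X_{it},U_{it})_{i\le N}$. Let $\alpha(h)=\sup|P(A\cap B)-P(A)P(B)|$, where $A$ is determined by the data up to date $0$ and $B$ by the data from date $h$ on.
\end{definition}

\begin{assumption}[Strong Mixing]\label{as:mixing}
The data are strictly stationary, and $\alpha(h)\le\exp(-C_1h^\kappa)$ for all $h\ge1$, where $C_1,\kappa>0$.
\end{assumption}

\begin{definition}
The long-run covariance and long-run correlation of units $i$ and $j$ are
\begin{equation*}
V_{ij}=\sum_{h\in\mathbb{Z}}E[W_{i0}W_{jh}']\quad,\quad\rho_{ij}=\frac{\|V_{ij}\|}{\sqrt{\|V_{ii}\|\,\|V_{jj}\|}}~.
\end{equation*}
\end{definition}

This normalization is taken from \cite{bcl2020}. It agrees with that of \cite{cai2021} when $p=1$, and otherwise up to factors depending on $p$.

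\begin{assumption}[Moments]\label{as:moments}
For some $r>4$ and all $i$, $E\|W_{it}\|^r\le M$, $E\|X_{it}\|^4\le M$ and $\|V_{ii}\|\ge\underline\sigma>0$.
\end{assumption}

Assumption \ref{as:moments} replaces the Bernstein condition, which makes the scores sub-Gaussian. Fourth moments of the regressors are not listed among the assumptions of \cite{cai2021}, but the proof of his Lemma 3 uses them.

\begin{assumption}[Cluster Structure]\label{as:clusters}
An unknown map $g$ assigns each unit to a cluster, and
\begin{enumerate}
\item[a.] $V_{ij}=0$ whenever $g(i)\ne g(j)$;
\item[b.] each cluster is connected in the graph whose edges are the pairs with $\rho_{ij}\ge\rho$, where $\rho>0$.
\end{enumerate}
\end{assumption}

The number of clusters is unrestricted. Part (b) concerns only a spanning tree of each cluster, so all other correlations may be arbitrarily small. \cite{cai2021} formally asks only that no member of a non-singleton cluster be isolated. We read that condition as connectedness, since otherwise two unrelated pairs could count as either one cluster or two.

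\begin{definition}
Let $\cP(\rho)$ be the set of laws satisfying assumptions \ref{as:model}--\ref{as:clusters}, and $\cP_n(\rho)$ the subset in which no cluster has more than $n$ units. A superscript ``ind'' adds the requirement that the score processes of different clusters be independent. We write $\hat g\cong g$ if the two maps induce the same partition. The true and estimated clusters containing unit $i$ are $\cC_i$ and $\hat\cC_i$.
\end{definition}

Limits are taken as $T\to\infty$. The quantities $N$, $n$ and $\rho$ may depend on $T$, with $2\le n\le N\le T^c$ and, unless stated otherwise, $N\to\infty$. The constants $p,r,M,\underline\lambda,\underline\sigma,C_1,\kappa,c$ are fixed. We take $\underline\lambda,\underline\sigma\le1$ and $M\ge(2p)^{r/2}E|Z|^r$ for a standard normal $Z$. This convention only ensures that the Gaussian laws used in our lower bounds belong to the model.

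\section{The Proposed Method}\label{sec:method}

\subsection{Cluster Recovery}

We keep the idea of thresholding long-run correlations and change how they are estimated. Fix
\begin{equation}\label{eq:Huv}
H=\left\lceil e^{(\log\log T)^2}\right\rceil\quad,\quad v=e^{(\log\log T)^3}\quad,\quad u=T^{1/4}/v~.
\end{equation}
Here $H$ is the longest lag we use, and $v$ and $u$ are a low and a high clipping level. None of them depends on the constants of the model. Let $\phi_w$ clip each coordinate of a vector to $[-w,w]$.

\begin{definition}
Let $\cT=\{H+1,\dots,T-H\}$ and $T_0=|\cT|$. For two series $A,B$ and an integer $1\le L\le H$, let
\begin{equation*}
K_L(A,B)=\sum_{|h|\le L}\frac1{T_0}\sum_{t\in\cT}(A_t-\bar A)B_{t+h}'\quad,\quad\bar A=\frac1{T_0}\sum_{t\in\cT}A_t~.
\end{equation*}
Let $\hat\beta$ be the pooled least squares estimator and $\hat W_{it}=X_{it}(Y_{it}-X_{it}'\hat\beta)$. Define
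\begin{align}
\hat V_{ij}(L)&=K_L(\phi_v\hat W_i,\phi_v\hat W_j)+\left[K_H(\phi_u\hat W_i,\phi_u\hat W_j)-K_H(\phi_v\hat W_i,\phi_v\hat W_j)\right],\label{eq:Vhat}\\
\hat\rho_{ij}(L)&=\frac{\|\hat V_{ij}(L)\|}{\sqrt{\|\hat V_{ii}(H)\|\,\|\hat V_{jj}(H)\|}}~.\nonumber
\end{align}
Undefined quantities are set to zero.
\end{definition}

The first term in (\ref{eq:Vhat}) is a truncated-kernel estimator applied to clipped scores. The bracket restores the contribution of unusually large scores. With only $r$ moments, these can carry covariance at lags well beyond $L^*$. They are rare, so following them out to lag $H$ adds nothing to the leading variance.

\begin{algorithm}[h!]
\caption{Cluster Recovery}\label{alg}\small
\begin{algorithmic}[1]
\STATE Choose a margin $\varepsilon>0$, a set of bandwidths $\cL$ and a size bound $n$. For recovery of the whole partition, take $n=N$.
\STATE Compute $\hat\rho_{ij}(L)$ for all $i<j$ and $L\in\cL$.
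\STATE Link $i$ and $j$ if $\hat\rho_{ij}(L)>(1+\varepsilon)\sqrt{2\log(nN)}\sqrt{2L/T}$ for some $L\in\cL$.
\STATE Return the connected components as $\hat g$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
If the scores and regressors are uniformly sub-Gaussian, then $\max_{i,t}\|\hat W_{it}\|=O_P(\sqrt{\log T})$. With probability tending to one nothing is clipped, and (\ref{eq:Vhat}) equals $K_L(\hat W_i,\hat W_j)$. In that case our results hold for the ordinary truncated-kernel estimator.
\end{remark}

\subsection{Theoretical Results}

Put
\begin{equation*}
a_n=\sqrt{2\log(nN)}\quad,\quad b_n=\sqrt{2\log n}\quad,\quad\rho_n(L)=(a_n+b_n)\sqrt{2L/T}~.
\end{equation*}
The threshold in (\ref{eq:headline}) is $\rho^*=\rho_N(L^*)$.

\begin{theorem}[Cluster Recovery]\label{thm:upper}
Run algorithm \ref{alg} with $\cL=\{L\}$, where $L\le H$ and $\liminf L/L^*>1$. Suppose that $\liminf\rho/\rho_n(L)>1+\varepsilon$.
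\begin{enumerate}
\item[a.] If $n=N$, then $\inf_{P\in\cP(\rho)}P(\hat g\cong g)\to1$.
\item[b.] For any $n$, $\inf_{P\in\cP_n(\rho)}\min_iP(\hat\cC_i=\cC_i)\to1$.
\end{enumerate}
Both statements remain true if $N$ is only an upper bound on the number of units, which may then be fixed.
\end{theorem}

The choice $L=H$ is allowed for all $C_1$ and $\kappa$, and $\rho_N(H)=T^{-1/2+o(1)}$. With $\rho$ fixed, part (a) therefore gives the conclusion of Theorem 1 of \cite{cai2021} without knowledge of any constant. Taking $\varepsilon$ small and $L$ just above $L^*$ gives recovery whenever $\liminf\rho/\rho^*>1$. The next theorem shows that this cannot be improved.

\begin{theorem}[Impossibility]\label{thm:lower}
Let the suprema range over all estimators, possibly randomized.
\begin{enumerate}
\item[a.] If $\limsup\rho/\rho^*<1$, then $\sup_{\hat g}\inf_{P\in\cP_2^{\ind}(\rho)}P(\hat g\cong g)\to0$.
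\item[b.] If $\limsup\rho/\rho_n(L^*)<1$, then $\sup_{\hat g}\inf_{P\in\cP_n^{\ind}(\rho)}P(\hat\cC_1=\cC_1)\to0$.
\end{enumerate}
\end{theorem}

The proof uses Gaussian errors and a known $\beta$, so thin tails do not lower the threshold. By part (a), small clusters do not make the whole partition easier to recover. By part (b) and theorem \ref{thm:upper}, they do make any one cluster easier to recover: the constant falls from $2+\sqrt2$ to $\sqrt2$ as $\log n/\log N$ falls from one to zero.

Each factor in $\rho_n(L^*)$ has a simple source. The mixing bound reaches $T^{-1/2}$ at lag $L^*$. A correlation of about that size can therefore be spread evenly over $2L^*$ leads and lags, and adding them up gives a standard error of $\sqrt{2L^*/T}$. The largest of $nN$ spurious correlations is about $a_n$ standard errors. The unluckiest of $n$ true links is underestimated by about $b_n$ standard errors.

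As in \cite{cai2021}, exact recovery carries over to inference.

\begin{corollary}[Tests with Estimated Clusters]\label{cor}
Let $\psi(g)\in[0,1]$ be any test computed from the data and the partition induced by $g$. Under the conditions of theorem \ref{thm:upper}(a),
\begin{equation*}
\sup_{P\in\cP(\rho)}\big|E[\psi(\hat g)]-E[\psi(g)]\big|\le\sup_{P\in\cP(\rho)}P(\hat g\not\cong g)\to0~.
\end{equation*}
\end{corollary}

Thus a randomization test or clustered $t$-test has the same limiting size and power with the estimated clusters as with the true ones.

\subsection{Choice of Tuning Parameters}

The best bandwidth in theorem \ref{thm:upper} depends on $C_1$ and $\kappa$. A shorter one may create false links, because assumption \ref{as:clusters} allows covariances across clusters that cancel only in the long run. Independent clusters rule this out, and we can then search over bandwidths at no first-order cost.

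\begin{theorem}[Unknown Mixing Rate]\label{thm:adaptive}
Let $N\ge\log T$, and run algorithm \ref{alg} with
\begin{equation*}
\cL=\left\{\lceil(1+\varepsilon)^k\rceil:k=1,2,\dots\right\}\cap[\log\log T,\,H]~.
\end{equation*}
If $\liminf\rho/\rho_n(L^*)>(1+\varepsilon)^{3/2}$, then the conclusions of theorem \ref{thm:upper} hold with $\cP^{\ind}(\rho)$ and $\cP_n^{\ind}(\rho)$ in place of $\cP(\rho)$ and $\cP_n(\rho)$.
\end{theorem}

With $n=N$, the only input left is the margin $\varepsilon$, and every positive value is valid. Theorem \ref{thm:lower} applies to independent clusters. Hence one procedure comes within a factor $(1+\varepsilon)^{3/2}$ of the threshold for all $C_1$, $\kappa$ and $r$ at once.

\section{Relation to Existing Literature}\label{sec:lit}

\subsection{Cai (2021)}

The problem, the mixing condition and the use of connected components all come from \cite{cai2021}. One might hope to reach (\ref{eq:headline}) by a finer analysis of his procedure. The bias of the Bartlett kernel prevents this.

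\begin{proposition}[Bartlett Thresholding]\label{prop}
Let $p=1$, let $N\ge4$ be even (fixed or growing), and let $\rho=o(T^{-1/3})$. Link two units when the Bartlett estimate of their long-run covariance, or of their long-run correlation, exceeds $\lambda$ in absolute value. Let $\hat g$ give the connected components. There are no deterministic bandwidths $1\le L=o(T)$ and thresholds $\lambda\ge0$ for which $\inf_{P\in\cP^{\ind}(\rho)}P(\hat g\cong g)\to1$.
\end{proposition}

The proof also shows that the threshold $T^{\eta-1/2}$ used in that paper avoids false links only if $L=o(T^{2\eta})$. Its two tuning parameters must therefore be chosen together.

\subsection{Thresholding and Long-Run Covariance Estimation}

\cite{bl2008} and \cite{cl2011} developed covariance thresholding for independent observations. \cite{zg2026} recover the support of the lag-zero covariance matrix of a mixing series, given exponential-type tails and a sufficiently large threshold constant. \cite{slkb2018} threshold spectral density matrices, and \cite{wsz2026} give a sufficient signal condition for recovering the support of their inverses. For panels, \cite{bcl2020} threshold long-run covariances at order $L\sqrt{\log(LN)/T}$ to obtain standard errors. They assume exponential tails and leave heavy tails open. We know of no earlier sharp constant for recovering a partition from long-run correlations.

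Several of our tools are borrowed. Flat kernels are studied by \cite{pr1995} and \cite{politis2011}, and \cite{efromovich1998} obtains efficient estimators of a single spectral density. Clipping is a standard remedy for heavy tails in covariance estimation \citep{kmrsz2019,xglk2026}. Adapting a test by searching over a grid of smoothing parameters follows \cite{spokoiny1996}.

\subsection{Variable Selection and Variable Clustering}

\cite{bnst2018} show that the threshold for finding $s$ nonzero means among $d$ independent normal observations with unit variance is $\sqrt{2\log(d-s)}+\sqrt{2\log s}$. To first order, our factor $a_n+b_n$ is this expression with $d=nN$ and $s=n$. Their theorem does not apply directly. Our pairwise statistics are dependent and non-Gaussian, and their variance depends on a bandwidth that must itself be shown optimal. In addition, a procedure may find a cluster without finding its links.

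\cite{dg2018} select block-diagonal covariance matrices from independent Gaussian samples. \cite{bglrv2020} find minimax rates for clustering variables that share a pattern of covariances. That structure allows averaging over the members of a cluster, which assumption \ref{as:clusters} does not.

\section{Conclusion}\label{sec:conclusion}

Under the mixing condition of \cite{cai2021}, clusters can be recovered uniformly when the correlations holding them together exceed (\ref{eq:headline}), and not when they fall below it. Slightly more than four moments suffice, and with independent clusters the mixing rate need not be known.

These results are asymptotic. The sequences in (\ref{eq:Huv}) were chosen to cover all values of the constants, and we make no claim about their performance in short panels. The lower bound uses designs with many clusters. We do not know the sharp constant when the number of clusters is known in advance to be bounded.

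\begin{thebibliography}{99}\small
\bibitem[Andrews(1991)]{andrews1991} Andrews, D. W. K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. \emph{Econometrica} 59, 817--858.
\bibitem[Bai et al.(2020)]{bcl2020} Bai, J., S. H. Choi, and Y. Liao (2020). Standard errors for panel data models with unknown clusters. arXiv:1910.07406.
\bibitem[Bickel and Levina(2008)]{bl2008} Bickel, P. J. and E. Levina (2008). Covariance regularization by thresholding. \emph{Annals of Statistics} 36, 2577--2604.
\bibitem[Bunea et al.(2020)]{bglrv2020} Bunea, F., C. Giraud, X. Luo, M. Royer, and N. Verzelen (2020). Model assisted variable clustering: minimax-optimal recovery and algorithms. \emph{Annals of Statistics} 48, 111--137.
\bibitem[Butucea et al.(2018)]{bnst2018} Butucea, C., M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov (2018). Variable selection with Hamming loss. \emph{Annals of Statistics} 46, 1837--1875.
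\bibitem[Cai and Liu(2011)]{cl2011} Cai, T. T. and W. Liu (2011). Adaptive thresholding for sparse covariance matrix estimation. \emph{Journal of the American Statistical Association} 106, 672--684.
\bibitem[Cai(2021)]{cai2021} Cai, Y. (2021). Panel data with unknown clusters. arXiv:2106.05503.
\bibitem[Canay et al.(2017)]{crs2017} Canay, I. A., J. P. Romano, and A. M. Shaikh (2017). Randomization tests under an approximate symmetry assumption. \emph{Econometrica} 85, 1013--1030.
\bibitem[Davydov(1968)]{davydov1968} Davydov, Y. A. (1968). Convergence of distributions generated by stationary stochastic processes. \emph{Theory of Probability and Its Applications} 13, 691--696.
\bibitem[Devijver and Gallopin(2018)]{dg2018} Devijver, E. and M. Gallopin (2018). Block-diagonal covariance selection for high-dimensional Gaussian graphical models. \emph{Journal of the American Statistical Association} 113, 306--314.
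\bibitem[Efromovich(1998)]{efromovich1998} Efromovich, S. (1998). Data-driven efficient estimation of the spectral density. \emph{Journal of the American Statistical Association} 93, 762--769.
\bibitem[Ke et al.(2019)]{kmrsz2019} Ke, Y., S. Minsker, Z. Ren, Q. Sun, and W.-X. Zhou (2019). User-friendly covariance estimation for heavy-tailed distributions. \emph{Statistical Science} 34, 454--471.
\bibitem[Kolmogorov and Rozanov(1960)]{kr1960} Kolmogorov, A. N. and Y. A. Rozanov (1960). On strong mixing conditions for stationary Gaussian processes. \emph{Theory of Probability and Its Applications} 5, 204--208.
\bibitem[Laurent and Massart(2000)]{lm2000} Laurent, B. and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics} 28, 1302--1338.
\bibitem[Liang and Zeger(1986)]{lz1986} Liang, K.-Y. and S. L. Zeger (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} 73, 13--22.
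\bibitem[Politis(2011)]{politis2011} Politis, D. N. (2011). Higher-order accurate, positive semidefinite estimation of large-sample covariance and spectral density matrices. \emph{Econometric Theory} 27, 703--744.
\bibitem[Politis and Romano(1995)]{pr1995} Politis, D. N. and J. P. Romano (1995). Bias-corrected nonparametric spectral estimation. \emph{Journal of Time Series Analysis} 16, 67--103.
\bibitem[Rio(2017)]{rio2017} Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.
\bibitem[Spokoiny(1996)]{spokoiny1996} Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. \emph{Annals of Statistics} 24, 2477--2498.
\bibitem[Sun et al.(2018)]{slkb2018} Sun, Y., Y. Li, A. Kuceyeski, and S. Basu (2018). Large spectral density matrix estimation by thresholding. arXiv:1812.00532.
\bibitem[Wang et al.(2026)]{wsz2026} Wang, L., L. Shen, and Z. Zhou (2026). Sparse spectral precision matrix estimation for high-dimensional time series. arXiv:2611.41520.
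\bibitem[Xu et al.(2026)]{xglk2026} Xu, H., S. Guerrier, R. Li, and Y. Ke (2026). On tail-robust autocovariance matrix estimation for high-dimensional and potentially nonstationary time series. arXiv:2609.04418.
\bibitem[Zhang and Gao(2026)]{zg2026} Zhang, W. and Z. Gao (2026). Adaptive long-run variance thresholding for sparse covariance estimation in high-dimensional time series. arXiv:2605.14491.
\end{thebibliography}

\appendix
\section*{Appendix}
\section{Proofs}

Throughout, $T$ is large and $C$ denotes a constant depending only on the fixed constants. All limits and orders of magnitude are uniform over the model and over units. We call a probability \emph{negligible} if it is $O(T^{-d})$ for every $d$, and write $\epsilon_T$ for such a quantity. A union of polynomially many negligible events is negligible. The $L^s$ norm is $\|\cdot\|_s$ and the Frobenius norm is $\|\cdot\|_F$. By (\ref{eq:Huv}), for every fixed $d$,
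\begin{equation*}
(\log T)^d=o(H)\quad,\quad H^d=o(v)\quad,\quad v^d=o(T)~.
\end{equation*}
In particular, $v\le u$, $L^*=o(H)$, and $\alpha(H)$ is negligible.

We use the inequality of \cite{davydov1968}. If $A$ depends on the data up to date $t$, $B$ depends on the data from date $t+h$ on, and $1/s_1+1/s_2<1$ with $s_1,s_2\in(1,\infty]$, then
\begin{equation}\label{eq:davydov}
|\Cov(A,B)|\le C\alpha(h)^{1-1/s_1-1/s_2}\|A\|_{s_1}\|B\|_{s_2}~.
\end{equation}
Consequently, if $A_t$ and $B_t$ are fixed real functions of the data at date $t$,
\begin{equation}\label{eq:sumcov}
\sum_{h\in\mathbb{Z}}(1+|h|)\,|\Cov(A_0,B_h)|\le C\|A_0\|_2\|B_0\|_4~.
\end{equation}

\subsection{Proof of Theorems \ref{thm:upper} and \ref{thm:adaptive}}

\begin{definition}
Let $\bar K_L(A,B)=\sum_{|h|\le L}\Cov(A_0,B_h)$ and $D_L=K_L-\bar K_L$. The population counterpart of (\ref{eq:Vhat}) is
\begin{equation*}
V_{ij}(L)=\bar K_L(\phi_vW_i,\phi_vW_j)+\bar K_H(\phi_uW_i,\phi_uW_j)-\bar K_H(\phi_vW_i,\phi_vW_j)~.
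\end{equation*}
\end{definition}

The following five lemmas hold under assumptions \ref{as:model}--\ref{as:moments}. The main proof uses only the first and the last.

\begin{lemma}[Bias]\label{lem:bias}
If $L\le H$ and $\liminf L/L^*>1$, then $\max_{i,j}\|V_{ij}(L)-V_{ij}\|=o(T^{-1/2})$. If the processes $W_i$ and $W_j$ are independent, then $V_{ij}(L)=V_{ij}=0$ for every $L$.
\end{lemma}

\begin{lemma}[Tail Bound]\label{lem:tail}
Let $\xi_t$ be a fixed real function of the data at dates $t-H,\dots,t+H$, with $E\xi_t=0$ and $|\xi_t|\le\sqrt TH^{-4}$. Suppose that $\Var(\xi_1+\dots+\xi_k)\le ks^2$ for $k\in\{3H,H^2\}$. Then for $0\le z\le\log T$,
\begin{equation*}
P\left(\Big|T_0^{-1/2}\sum_{t\in\cT}\xi_t\Big|>(1+2H^{-1/2})sz+H^{-1}\right)\le4e^{-z^2/2}+\epsilon_T~.
\end{equation*}
\end{lemma}

\begin{lemma}[Fluctuations of $K_L$]\label{lem:fluct}
Let $A_t,B_t$ be fixed real functions of the data at date $t$, bounded by $Cu$, with $\|A_0\|_4,\|B_0\|_4\le C$. Let $1\le L\le H$.
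\begin{enumerate}
\item[a.] If $\|A_0\|_4\|B_0\|_4\le H^{-4}$, then $P(|D_L(A,B)|>T^{-1/2})$ is negligible.
\item[b.] Suppose that $\|A_0\|_r,\|B_0\|_r\le C$, and write $\omega_{AB}=\sum_{h\in\mathbb{Z}}\Cov(A_0,B_h)$. For a constant $C'$, $s^2=(2L+1)(\omega_{AA}\omega_{BB}+\omega_{AB}^2)+C'$ and all $0\le z\le\log T$,
\begin{equation*}
P\left(\sqrt T|D_L(A,B)|>(1+o(1))sz+1\right)\le4e^{-z^2/2}+\epsilon_T~.
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{lemma}[Residuals and Large Scores]\label{lem:resid}
\begin{equation*}
\max_{i,j}\max_{1\le L\le H}\left\|\hat V_{ij}(L)-V_{ij}(L)-D_L(\phi_vW_i,\phi_vW_j)\right\|=O_P(T^{-1/2})~.
\end{equation*}
\end{lemma}

\begin{lemma}[Concentration of $\hat\rho_{ij}$]\label{lem:rho}
There are events $\Omega_T$ with $P(\Omega_T)\to1$ such that the following holds for each fixed $\eta>0$, with a constant $C_\eta$. If $\log\log T\le L\le H$, $\|V_{ij}(L)-V_{ij}\|\le T^{-1/2}$ and $1\le z\le\log T$, then
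\begin{equation*}
P\left(\Omega_T\cap\left\{|\hat\rho_{ij}(L)-\rho_{ij}|>(1+\eta)z\sqrt{2L/T}+\eta\rho_{ij}\right\}\right)\le C_\eta\left(e^{-z^2/2}+\epsilon_T\right).
\end{equation*}
\end{lemma}

\subsubsection{Main Proof}

Let $S$ be a union of clusters with $|S|\le n$. For part (a) take all units, and for part (b) take $\cC_i$. In each cluster of $S$, fix a spanning tree whose edges have $\rho_{ij}\ge\rho$. All clusters in $S$ are recovered if two things happen: no unit of $S$ is linked to a unit outside its cluster, and every tree edge is linked.

\emph{False links.} At most $nN$ pairs are concerned. Each has $\rho_{ij}=0$, and by lemma \ref{lem:bias} the bias condition of lemma \ref{lem:rho} holds for every $L\in\cL$, in either theorem. Take $\eta<\varepsilon$, $\gamma=(1+\varepsilon)/(1+\eta)>1$ and $z=\gamma a_n$. Note that $a_n\to\infty$ and $a_n=O(\sqrt{\log T})$. The probability that $\Omega_T$ holds and a false link occurs is at most
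\begin{equation*}
C_\eta\,nN\,|\cL|\left((nN)^{-\gamma^2}+\epsilon_T\right).
\end{equation*}
In theorem \ref{thm:upper}, $|\cL|=1$. In theorem \ref{thm:adaptive}, $|\cL|=O((\log\log T)^2)=N^{o(1)}$. In both cases the bound tends to zero.

\emph{Tree edges.} We first find $L\in\cL$ with
\begin{equation}\label{eq:goodL}
\liminf L/L^*>1\quad\mbox{and}\quad\liminf\rho/\rho_n(L)>1+\varepsilon~.
\end{equation}
In theorem \ref{thm:upper} this is assumed. In theorem \ref{thm:adaptive}, for any fixed $\delta>0$ the grid eventually has a point between $(1+\delta)L^*$ and $(1+\delta)(1+\varepsilon)L^*+1$. That point satisfies (\ref{eq:goodL}) when $\delta$ is small.

Apply lemmas \ref{lem:bias} and \ref{lem:rho} with this $L$ and $z=b_n+\eta a_n$. There are fewer than $n$ tree edges, and $ne^{-z^2/2}\le e^{-\eta^2a_n^2/2}\to0$. So with probability tending to one, every tree edge has
\begin{equation*}
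\hat\rho_{ij}(L)\ge(1-\eta)\rho-(1+\eta)(b_n+\eta a_n)\sqrt{2L/T}~.
\end{equation*}
By (\ref{eq:goodL}), the right side exceeds $(1+\varepsilon)a_n\sqrt{2L/T}$ when $\eta$ is small. Hence all tree edges are linked.

This argument and the lemmas use $N$ only as an upper bound on the number of units, which gives the last statement of theorem \ref{thm:upper}. \qed

\subsubsection{Proof of Lemma \ref{lem:bias}}

The second statement is immediate. For the first, write
\begin{equation*}
V_{ij}-V_{ij}(L)=\sum_{|h|>H}\Cov(W_{i0},W_{jh})+\left[\bar K_H(W_i,W_j)-\bar K_H(\phi_uW_i,\phi_uW_j)\right]+\sum_{L<|h|\le H}\Cov(\phi_vW_{i0},\phi_vW_{jh})~.
\end{equation*}
The first sum is $O(T^{-1})$ by (\ref{eq:davydov}).

For the bracket, let $A$ and $B$ be coordinates of $W_{i0}$ and $W_{jh}$, and let $Z=\max(|A|,|B|)$. Then $E|AB-\phi_u(A)\phi_u(B)|\le E[Z^2\one\{Z>u\}]\le Cu^{2-r}$. Since $EA=EB=0$, we also have $|E\phi_u(A)\,E\phi_u(B)|\le Cu^{2-2r}$. The bracket is therefore at most $CHu^{2-r}=T^{-(r-2)/4+o(1)}$, which is $o(T^{-1/2})$ because $r>4$.

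By (\ref{eq:davydov}) with $s_1=s_2=\infty$, the last sum is at most $Cv^2\sum_{h>L}e^{-C_1h^\kappa}$. Since $C_1(L^*)^\kappa=\frac12\log T$, there is $\delta>0$ with $(1-\delta)C_1L^\kappa\ge(\frac12+\delta)\log T$. The sum is then at most $Cv^2T^{-1/2-\delta}\sum_{h\ge1}e^{-\delta C_1h^\kappa}=o(T^{-1/2})$. \qed

\subsubsection{Proof of Lemma \ref{lem:tail}}

We use blocking and Lindeberg replacement, both standard for mixing sequences \citep{rio2017}. Cut $\cT$ into alternating long blocks of length $H^2$ and short blocks of length $3H$, leaving fewer than $2H^2$ dates at the end. Every block sum is bounded by $b=\sqrt TH^{-2}$, and the leftover dates contribute at most $2b$.

Let $S_1,\dots,S_J$ be the sums over the blocks of one kind. The data entering different $S_j$ are at least $H$ dates apart. Let $S_j^*$ have the law of $S_j$, independently across $j$ and of the data. For $a\ge0$, choose a smooth $F$ with $\one\{|y|\ge a+1\}\le F(y)\le\one\{|y|>a\}$ and $|F'|\le2$. Put $F_j(y)=EF(y+\sum_{l>j}S_l^*)$ and $R_j=\sum_{l<j}S_l$. Then
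\begin{align*}
EF\Big(\sum_jS_j\Big)-EF\Big(\sum_jS_j^*\Big)&=\sum_jE\left[F_j(R_j+S_j)-F_j(R_j+S_j^*)\right]\\
&=\sum_j\int_{-b}^b\Cov\left(F_j'(R_j+y),\one\{S_j>y\}\right)dy~.
\end{align*}
By (\ref{eq:davydov}), this is at most $CJb\,\alpha(H)$, which is negligible. Thus
\begin{equation*}
P\Big(\Big|\sum_jS_j\Big|\ge a+1\Big)\le P\Big(\Big|\sum_jS_j^*\Big|>a\Big)+\epsilon_T~.
\end{equation*}
Take $a=z(\sum_j\Var S_j)^{1/2}+bz^2/3$. Bernstein's inequality for independent variables bounds the probability on the right by $2e^{-z^2/2}$.

The variances add up to at most $T_0s^2$ for the long blocks and $3T_0s^2/H$ for the short ones. Outside an event of probability $4e^{-z^2/2}+\epsilon_T$, therefore,
\begin{equation*}
\Big|\sum_{t\in\cT}\xi_t\Big|\le\left(1+\sqrt{3/H}\right)sz\sqrt{T_0}+\tfrac23bz^2+2+2b~.
\end{equation*}
The last three terms are $O(\sqrt TH^{-2}\log^2T)=o(\sqrt{T_0}/H)$. \qed

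\subsubsection{Proof of Lemma \ref{lem:fluct}}

Neither $K_L$ nor $\bar K_L$ changes when a constant is added to $A$ or $B$. We may thus center both series, which at most doubles their norms. Put $B_t^+=\sum_{|h|\le L}B_{t+h}$ and $\xi_t=A_tB_t^+-E[A_tB_t^+]$. Then
\begin{equation*}
D_L(A,B)=\frac1{T_0}\sum_{t\in\cT}\xi_t-\Big(\frac1{T_0}\sum_{t\in\cT}A_t\Big)\Big(\frac1{T_0}\sum_{t\in\cT}B_t^+\Big)~.
\end{equation*}
Each of $\xi_t$, $A_t$ and $B_t^+$ is bounded by $CHu^2\le\sqrt TH^{-4}$. The variance condition of lemma \ref{lem:tail} always holds with $s$ equal to $H$ times the $L^2$ norm of one summand. Taking $z=\log T$ shows that the product of averages is at most $T^{-1+o(1)}$ outside a negligible event. It remains to bound the average of $\xi_t$.

In part (a), $H\|\xi_0\|_2\le CH^2\|A_0\|_4\|B_0\|_4\le CH^{-2}$. Lemma \ref{lem:tail} with $z=\log T$ gives the claim.

For part (b), it suffices to verify the variance condition with the stated $s$. Write $\gamma_{AB}(h)=E[A_0B_h]$ and $\Gamma(l)=\sum_{|h|\le L}\gamma_{AB}(l+h)$. Expanding fourth moments in cumulants gives
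\begin{equation}\label{eq:covxi}
\Cov(\xi_0,\xi_l)=\gamma_{AA}(l)\sum_{d\in\mathbb{Z}}\gamma_{BB}(d)\,(2L+1-|d-l|)_++\Gamma(l)\Gamma(-l)+\sum_{|h|,|h'|\le L}\cum(A_0,B_h,A_l,B_{l+h'})~.
\end{equation}
We have $k^{-1}\Var(\xi_1+\dots+\xi_k)=\sum_l(1-|l|/k)_+\Cov(\xi_0,\xi_l)$, and $k\ge3H\ge2L+1$. We treat the three terms of (\ref{eq:covxi}) in turn.

The contribution of the first differs from $(2L+1)\omega_{AA}\omega_{BB}$ by at most
\begin{equation*}
\sum_{l,d}|\gamma_{AA}(l)\gamma_{BB}(d)|\left(\frac{(2L+1)|l|}{k}+|d|+|l|\right),
\end{equation*}
which is bounded by (\ref{eq:sumcov}).

For the second, $\Gamma$ is bounded and
\begin{equation*}
\sum_l\big|\Gamma(l)-\omega_{AB}\one\{|l|\le L\}\big|\le2\sum_d|d|\,|\gamma_{AB}(d)|\le C~.
\end{equation*}
Hence $\sum_l|\Gamma(l)\Gamma(-l)|\le(2L+1)\omega_{AB}^2+C$.

The third is handled as in Lemma 1 of \cite{andrews1991}. Order the four dates and let $d$ be the largest gap between consecutive ones. The cumulant equals the covariance of the products on the two sides of this gap, minus at most three products of covariances, each having a factor that spans the gap. By (\ref{eq:davydov}) and H\"older's inequality, it is at most $C\alpha(d)^{1-4/r}$ in absolute value. At most $C(d+1)^3$ triples $(l,h,h')$ have largest gap $d$, so the total is bounded.

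The variance condition follows, and lemma \ref{lem:tail} completes the proof because $T_0/T\to1$. \qed

\subsubsection{Proof of Lemma \ref{lem:resid}}

\emph{Step 1: $\hat\beta-\beta=O_P(T^{-1/2})$.} By (\ref{eq:sumcov}), each coordinate of $T^{-1}\sum_tW_{it}$ has $L^2$ norm at most $CT^{-1/2}$. By Minkowski's inequality, so does its average over $i$. For the Gram matrix, clip an entry of $X_{it}X_{it}'$ at $T^{1/4}$. This changes it by at most $CT^{-1/4}$ in $L^1$, and by (\ref{eq:sumcov}) the time average of the clipped entry has standard deviation at most $CT^{-1/4}$. Averaging over $i$, the sample Gram matrix is within $O_P(T^{-1/4})$ of its mean. Assumption \ref{as:model} gives the claim.

\emph{Step 2: replacing residuals by errors.} Let $W_{it}(\Delta)=W_{it}-X_{it}X_{it}'\Delta$, so that $\hat W_{it}=W_{it}(\hat\beta-\beta)$. Let $\hat V_{ij}(L;\Delta)$ be (\ref{eq:Vhat}) computed from $W(\Delta)$. Fix $R\ge1$ and a nonrandom $\Delta$ with $\|\Delta\|\le RT^{-1/2}$.

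For $w\in\{u,v\}$, put $d_{it}=\phi_wW_{it}(\Delta)-\phi_wW_{it}$. Each coordinate of $d_{it}$ is bounded by $\min(2u,\|X_{it}\|^2\|\Delta\|)$. Its $L^2$ norm is thus at most $CRT^{-1/2}$, and its $L^4$ norm is at most $(CuRT^{-1/2})^{1/2}\le H^{-5}$. For any $L\le H$, bilinearity gives
\begin{equation*}
K_L(\phi_wW_i(\Delta),\phi_wW_j(\Delta))-K_L(\phi_wW_i,\phi_wW_j)=K_L(d_i,\phi_wW_j+d_j)+K_L(\phi_wW_i,d_j)~.
\end{equation*}
On the right, write $K_L=\bar K_L+D_L$. The $\bar K_L$ terms are at most $CRT^{-1/2}$ by (\ref{eq:sumcov}), and lemma \ref{lem:fluct}(a) applies to each entry of the $D_L$ terms. Outside a negligible event, therefore,
\begin{equation}\label{eq:Delta}
\|\hat V_{ij}(L;\Delta)-\hat V_{ij}(L;0)\|\le CRT^{-1/2}~.
\end{equation}

The ball $\|\Delta\|\le RT^{-1/2}$ has a $T^{-c-3}$-net of polynomial size. With probability tending to one, (\ref{eq:Delta}) holds for all $i,j,L$ and all points of the net. By Markov's inequality, $\max_{i,t}\|X_{it}\|^2\le NT$ with probability tending to one. On that event, $\hat V_{ij}(L;\cdot)$ is Lipschitz with constant at most $CHuNT\le T^{c+2}$. So (\ref{eq:Delta}) extends to the whole ball, with a larger $C$. Since $R$ is arbitrary, step 1 gives
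\begin{equation*}
\max_{i,j,L}\|\hat V_{ij}(L)-\hat V_{ij}(L;0)\|=O_P(T^{-1/2})~.
\end{equation*}

\emph{Step 3: large scores.} Put $\chi_{it}=\phi_uW_{it}-\phi_vW_{it}$. Its coordinates have $L^4$ norm at most $Cv^{1-r/4}\le H^{-5}$. By bilinearity,
\begin{equation*}
\hat V_{ij}(L;0)-V_{ij}(L)-D_L(\phi_vW_i,\phi_vW_j)=D_H(\chi_i,\phi_uW_j)+D_H(\phi_vW_i,\chi_j)~.
\end{equation*}
By lemma \ref{lem:fluct}(a), the right side is at most $CT^{-1/2}$ for all $i,j$ outside a negligible event. \qed

\subsubsection{Proof of Lemma \ref{lem:rho}}

Let $\Omega_T$ be the event on which the maximum in lemma \ref{lem:resid} is at most $(\log\log T)^{1/4}T^{-1/2}$ and $\max_i\|\hat V_{ii}(H)-V_{ii}\|\le T^{-1/4}$. Lemmas \ref{lem:bias} and \ref{lem:resid}, together with lemma \ref{lem:fluct}(b) at $L=H$ and $z=\log T$, show that $P(\Omega_T)\to1$.

Put $\sigma^2=\|V_{ii}\|\,\|V_{jj}\|\ge\underline\sigma^2$. Choose a finite set $\mathcal{N}$ of unit vectors, depending only on $p$ and $\eta$, such that every $p\times p$ matrix $Q$ satisfies $\|Q\|\le(1+\eta/2)\max_{\nu_1,\nu_2\in\mathcal{N}}|\nu_1'Q\nu_2|$. Apply lemma \ref{lem:fluct}(b) to $A=\nu_1'\phi_vW_i$ and $B=\nu_2'\phi_vW_j$.

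The clipping error $W_{it}-\phi_vW_{it}$ tends to zero in $L^4$. By (\ref{eq:sumcov}), $\omega_{AA}$, $\omega_{BB}$ and $\omega_{AB}$ are then within $o(1)$ of $\nu_1'V_{ii}\nu_1$, $\nu_2'V_{jj}\nu_2$ and $\nu_1'V_{ij}\nu_2$. Since $L\ge\log\log T$,
\begin{equation*}
s^2\le(1+o(1))\,2L\sigma^2(1+\rho_{ij}^2)~.
\end{equation*}
On $\Omega_T$, the bias and the remainder in lemma \ref{lem:resid} are both $o(\sqrt{L/T})$, and $z\ge1$. So on $\Omega_T$, outside an event of probability at most $|\mathcal{N}|^2(4e^{-z^2/2}+\epsilon_T)$,
\begin{equation*}
\frac{\|\hat V_{ij}(L)-V_{ij}\|}{\sigma}\le(1+\eta/2+o(1))\,z\sqrt{2L/T}\,(1+\rho_{ij})~.
\end{equation*}
As $z\sqrt{2L/T}\to0$, the part of this bound that involves $\rho_{ij}$ is $o(1)\rho_{ij}$. Finally, on $\Omega_T$ the denominator of $\hat\rho_{ij}(L)$ is $(1+o(1))\sigma$. The lemma follows. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

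We prove the two parts together, putting $n=N$ in the formulas for part (a). By passing to subsequences, we may assume that $n\to\infty$ or that $n$ is bounded. Choose $\tau\in(3/4,1)$ with $\rho\le\tau^2\rho_n(L^*)$ for large $T$. Put
\begin{equation*}
L=\lfloor\tau L^*\rfloor\quad,\quad\mu=\tau(a_n+b_n)\quad,\quad\theta=\mu\sqrt{(2L+1)/T}~.
\end{equation*}
Then $\theta=(\tau^{3/2}+o(1))\rho_n(L^*)=T^{-1/2+o(1)}$, and $\theta/(1+\theta)\ge\rho$ for large $T$.

\subsubsection{Construction}

If $n\to\infty$, let $k=\lfloor n/2\rfloor$ and $m=\lceil k/2\rceil$. If $n$ is bounded, let $k=m=1$. Call units $1,\dots,k$ left units and the others right units. A matching is a set of disjoint left--right pairs. Let $\Pi_m$ be the set of matchings with $m$ pairs.

Let $\Theta$ be the moving average $(\Theta x)_t=\theta(2L+1)^{-1}\sum_{|h|\le L}x_{t+h}$. As an operator on $\ell^2(\mathbb{Z})$ it is symmetric, with norm at most $\theta$. Let $x_i$, $\zeta_j$ and $f$ be independent standard Gaussian white noises. Given a matching $\pi$, define for each right unit
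\begin{equation*}
y_j=\begin{cases}\Theta x_i+(I-\Theta^2)^{1/2}\zeta_j&\mbox{if }(i,j)\in\pi,\\ \zeta_j&\mbox{if $j$ is unmatched.}\end{cases}
\end{equation*}
Each $y_j$ is a standard white noise, and a matched pair has cross-covariance operator $\Theta$. Set $U_j=y_j$ for right units. For left units, set $U_i=x_i$ in part (a) and $U_i=x_i+\sqrt\theta f$ in part (b). Let $\beta=0$. The first coordinate of $X_{it}$ is one, and the others are independent random signs, independent of everything else. Call the resulting law $P_\pi$.

Assumptions \ref{as:model} and \ref{as:moments} hold by our convention on the constants. We have $V_{ii}=\Var(U_{it})I_p$. For $i\ne j$, only the top left entry of $V_{ij}$ can be nonzero. It equals $\theta$ for matched pairs and, in part (b), for pairs of left units. Otherwise it is zero. Every nonzero $\rho_{ij}$ is thus at least $\theta/(1+\theta)\ge\rho$.

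Let $\pi\in\Pi_m$. In part (a), the clusters are the matched pairs and singletons. In part (b), the left units and their partners form one cluster of size $k+m\le n$, and the other units are singletons. In both cases the clusters are independent.

It remains to check assumption \ref{as:mixing}. The regressors are independent over time and of the errors, so they do not affect $\alpha(h)$. The errors are Gaussian with no covariance beyond lag $L$, so $\alpha(h)=0$ for $h>L$. For a Gaussian process, $\alpha(h)$ is at most the largest correlation between a linear combination of variables dated $t\le0$ and one of variables dated $t\ge h$ \citep{kr1960}.

The covariance operator of all the errors is $I+E_1+E_2$. Here $E_1$ is a direct sum over the matched pairs, so $\|E_1\|\le\theta$ however many pairs there are. The term $E_2$ comes from $f$. It is positive semidefinite and vanishes between different dates. Two such linear combinations with unit coefficient vectors therefore have covariance at most $\theta$ and variances at least $1-\theta$. For $1\le h\le L$, it follows that
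\begin{equation*}
\alpha(h)\le2\theta\le T^{-\tau^\kappa/2}\le\exp(-C_1h^\kappa)~.
\end{equation*}
Hence $P_\pi$ lies in the required class for every $\pi\in\Pi_m$.

\subsubsection{A Counting Bound}

Let $R(\pi)$ be the set of matched right units. Given an estimator, let $\hat R$ be the set of right units that share an estimated cluster with some left unit. In either part of the theorem, success implies $\hat R=R(\pi)$.

We let the estimator see $f$ and the entire paths $x_1,\dots,x_k$, which can only help it. From now on, $y_j$ denotes the vector of dates $1,\dots,T$. Let $\tilde x_i$ be the same section of $\Theta x_i$, and $Q$ the corresponding $T\times T$ section of $\Theta^2$. The $\tilde x_i$ are independent $\mathrm{N}(0,Q)$, and
\begin{equation*}
\tr Q=\mu^2\quad,\quad\|Q\|\le\theta^2\quad,\quad\|Q\|_F\le\theta\mu=T^{-1/2+o(1)}~.
\end{equation*}
Given the paths $x_i$, the $y_j$ are independent. Their law is $\mathrm{N}(\tilde x_i,I-Q)$ if $(i,j)\in\pi$, and $\mathrm{N}(0,I)$ if $j$ is unmatched. Adding a pair $(i,j)$ to a matching thus multiplies the likelihood by $e^{\Lambda_{ij}}$, where
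\begin{gather*}
\Lambda_{ij}=\mu Z_{ij}-\tfrac12\|\tilde x_i\|^2+\delta_{ij}\quad,\quad Z_{ij}=\tilde x_i'y_j/\mu~,\\
\delta_{ij}=-\tfrac12\log\det(I-Q)-\tfrac12(y_j-\tilde x_i)'\left[(I-Q)^{-1}-I\right](y_j-\tilde x_i)~.
\end{gather*}

Suppose that we can find numbers $\ell$ and $p_0>0$, and events $E_{ij}$ defined without reference to $\pi$, such that
\begin{enumerate}
\item[i.] $\Lambda_{ij}\le\ell$ on $E_{ij}$;
\item[ii.] for each $j$, the events $E_{1j},\dots,E_{kj}$ are disjoint;
\item[iii.] $P_\pi\big(\sum_{(i,j)\in\pi}\one\{E_{ij}\}\ge mp_0\big)\to1$, uniformly over $\pi\in\Pi_m$.
\end{enumerate}
A matching $\pi_0\in\Pi_{m-1}$ can be extended by one pair in $J=(k-m+1)(N-k-m+1)$ ways, so $m|\Pi_m|=J|\Pi_{m-1}|$. Using (iii) and then (i),
\begin{align}
\frac1{|\Pi_m|}\sum_{\pi\in\Pi_m}P_\pi\big(\hat R=R(\pi)\big)
&\le o(1)+\frac1{mp_0|\Pi_m|}\sum_{\pi\in\Pi_m}\sum_{(i,j)\in\pi}P_\pi\big(\hat R=R(\pi),\,E_{ij}\big)\nonumber\\
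&\le o(1)+\frac{e^\ell}{mp_0|\Pi_m|}\sum_{\pi_0\in\Pi_{m-1}}\sum_{(i,j)}P_{\pi_0}\big(\hat R=R(\pi_0)\cup\{j\},\,E_{ij}\big)\nonumber\\
&\le o(1)+\frac{e^\ell}{p_0J}~.\label{eq:count}
\end{align}
In the second line, the inner sum runs over the $J$ pairs that extend $\pi_0$. Its events are disjoint, because $\hat R$ determines $j$ and (ii) then determines $i$. This gives the third line. It remains to choose the events so that $e^\ell/(p_0J)\to0$.

\subsubsection{Choice of the Events}

For a standard normal vector $\zeta$ and $y>0$, Lemma 1 of \cite{lm2000} gives
\begin{equation*}
P\left(|\zeta'Q\zeta-\tr Q|>2\|Q\|_F\sqrt y+2\|Q\|y\right)\le2e^{-y}~.
\end{equation*}
Taking $y=\log^2T$ shows that $|\zeta'Q\zeta-\mu^2|\le T^{-1/3}$ outside a negligible event. We use this twice.

First, apply it to the squared norms of $\tilde x_i$ and $(\tilde x_i\pm\tilde x_l)/\sqrt2$ for $l\neq i$. All these vectors are $\mathrm{N}(0,Q)$. Outside a negligible event,
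\begin{equation}\label{eq:gram}
\left|\tilde x_i'\tilde x_l-\mu^2\one\{i=l\}\right|\le T^{-1/3}\quad\mbox{for all }i,l\le k~.
\end{equation}
Condition on paths satisfying (\ref{eq:gram}), and let $(i,j)\in\pi$. The vector $(Z_{lj})_{l\le k}$ is then Gaussian, with
\begin{equation}\label{eq:Z}
E[Z_{lj}]=\mu\one\{l=i\}+O(T^{-1/3})\quad,\quad\Cov(Z_{lj},Z_{l'j})=\one\{l=l'\}+O(T^{-1/3})~.
\end{equation}

Second, for $(i,j)\in\pi$ we can write $y_j-\tilde x_i=(I-Q)^{1/2}\zeta$, with $\zeta$ standard normal and independent of the paths. Then
\begin{equation*}
\delta_{ij}=-\tfrac12\left[\log\det(I-Q)+\tr Q\right]-\tfrac12\left[\zeta'Q\zeta-\tr Q\right].
\end{equation*}
The first bracket is $O(\|Q\|_F^2)=o(1)$. So $|\delta_{ij}|>1$ has negligible conditional probability.

\emph{Case 1: $n$ is bounded.} Here $k=m=1$ and $J=N-1$. Take $p_0=1$, $\ell=\mu^2/2+\mu^{3/2}$ and $E_{1j}=\{\Lambda_{1j}\le\ell\}$. Conditions (i) and (ii) are trivial. For the matched pair, $\Lambda_{1j}=\mu^2/2+O_P(\mu)$ by (\ref{eq:Z}). Since $\mu\to\infty$, condition (iii) holds. Finally, $e^\ell=N^{\tau^2+o(1)}=o(J)$.

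\emph{Case 2: $n\to\infty$.} Here $J\ge(k/2)(N/4)\ge nN/24$. Put $z_1=\tau a_n$ and $z_2=\tau b_n$, so that $\mu=z_1+z_2$. Take
\begin{gather*}
\ell=\mu z_1-\mu^2/2+2=(z_1^2-z_2^2)/2+2~,\\
E_{ij}=\left\{z_1-1\le Z_{ij}\le z_1\,,\ \ Z_{lj}<z_1-1\mbox{ for all }l\ne i\,,\ \ \Lambda_{ij}\le\ell\right\}.
\end{gather*}
Conditions (i) and (ii) hold by definition.

For (iii), let $(i,j)\in\pi$ and condition on the paths as above. By (\ref{eq:Z}) and $z_2=O(\sqrt{\log T})$, the first requirement in $E_{ij}$ has probability at least $c_0e^{-(z_2+1)^2/2}$, for an absolute constant $c_0>0$.

Given a value of $Z_{ij}$ in $[z_1-1,z_1]$, every other $Z_{lj}$ is normal with mean $o(1)$ and variance at most $1+o(1)$. The second requirement therefore fails with conditional probability at most $k(nN)^{-\tau^2+o(1)}$. This tends to zero, because $k\le\sqrt{nN}$ and $\tau^2>1/2$.

The third requirement follows from the first and (\ref{eq:gram}), unless $\delta_{ij}>1$. That exception is negligible, while $e^{-(z_2+1)^2/2}$ is at least a fixed power of $1/T$. Altogether, $E_{ij}$ has conditional probability at least $2p_0$, where
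\begin{equation*}
p_0=\frac{c_0}{4}\,e^{-(z_2+1)^2/2}~.
\end{equation*}
The $m$ events $E_{ij}$ with $(i,j)\in\pi$ are conditionally independent, since they involve different $y_j$. Moreover, $mp_0=n^{1-\tau^2+o(1)}\to\infty$. Chebyshev's inequality now gives (iii). Finally,
\begin{equation*}
\frac{e^\ell}{p_0J}\le\frac{C\exp(z_1^2/2+z_2)}{nN}=(nN)^{\tau^2-1+o(1)}\to0~.
\end{equation*}

In both cases the bound (\ref{eq:count}) tends to zero and does not depend on the estimator. The worst-case success probability is at most the average over $\Pi_m$, which proves the theorem. \qed

\subsection{Proof of Proposition \ref{prop}}

Let $X_{it}=1$. Give the first four units the errors $x,-x,y,-y$. Arrange any further units in independent pairs $\zeta,-\zeta$ of standard Gaussian white noises. The errors sum to zero at each date, so $\hat\beta=\beta$. Up to sign, the Bartlett estimate between unit 1 or 2 and unit 3 or 4 is
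\begin{equation*}
S=\sum_{|h|<L}\frac{1-|h|/L}{T-|h|}\sum_tx_ty_{t+h}=x'\mathbf{A}y~.
\end{equation*}
The matrix $\mathbf{A}$ is symmetric, and $\|\mathbf{A}\|_F^2$ is of exact order $L/T$.

Under both laws below, $(x,y)$ is Gaussian and $2$-dependent, with a covariance operator tending to the identity in norm. Hence $S$, $x'\mathbf{A}x$ and $y'\mathbf{A}y$ have variances $O(L/T)$, and the last two tend to one in probability. The argument thus covers both covariance and correlation thresholding. By the bound of \cite{kr1960} used above, both laws satisfy assumption \ref{as:mixing} for large $T$.

Suppose that recovery is uniformly consistent. First let $x$ and $y$ be independent standard white noises, so that they must not be linked. Given $y$, $S$ is $\mathrm{N}(0,\|\mathbf{A}y\|^2)$. The ratio $\|\mathbf{A}y\|^2/\|\mathbf{A}\|_F^2$ has mean one and second moment at most three. By the Paley--Zygmund inequality, it exceeds $1/2$ with probability at least $1/12$. The probability of a false link can therefore vanish only if
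\begin{equation}\label{eq:lambda}
\lambda\big/\sqrt{L/T}\to\infty~.
\end{equation}

Next, with a further independent standard white noise $e$, let
\begin{equation*}
y_t=e_t+2\rho x_t-d\left(x_t-\frac{x_{t-1}+x_{t+1}}2\right)\quad,\quad d=2\rho L\,\one\{L\le T^{1/3}\}~.
\end{equation*}
Note that $d\to0$. The long-run correlation of $x$ and $y$ is $2\rho/\sqrt{1+4\rho^2}\ge\rho$. So this law lies in $\cP^{\ind}(\rho)$, and recovery requires that $x$ and $y$ be linked.

However, $E[S]=2\rho-d/L$. This is zero if $L\le T^{1/3}$, and otherwise it is $2\rho=o(\sqrt{L/T})$. Thus $S=O_P(\sqrt{L/T})$, and by (\ref{eq:lambda}) the link is missed with probability tending to one. This contradicts uniform consistency. \qed

\end{document}
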